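# Tolerant Rank Testing and Robust PCA for Arbitrary Data Matrices: The Optimal Dependence on the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a matrix has rank at most $r$, or is far from every such matrix, can be tested from $O(r^2)$ entries. This paper determines the cost of the tolerant problem, in which one must estimate the fraction of entries that have to be changed to reach rank $r$. For any fixed, sufficiently small additive error, the number of entries required is $r^4$ over the reals and $r^3$ over a fixed finite field, up to logarithmic factors. The upper bounds are attained by a non-adaptive sketch. The lower bounds hold for all adaptive randomized algorithms with unlimited computation. The same analysis gives the sample complexity of distribution-free robust Principal Component Analysis (PCA) with element-wise corruption. Over the reals it is $r^3$ up to logarithmic factors, even in ambient dimension $O(r)$, where the subspace has only $O(r^2)$ parameters.

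**Index Terms:** Low Rank Matrix, Robust PCA, Tolerant Testing, Matrix Rigidity, Sketching, Sample Complexity

## I. Introduction

PCA summarizes a data matrix $D\in\mathbb F^{N_1\times N_2}$, whose columns are the data points, by a matrix of low rank. When some entries are grossly wrong, the data is written as $D=L+C$, with $L$ of low rank and $C$ sparse [1], [2]. The quality of the best such decomposition is

$$\Delta_r(D)=\min_{\operatorname{rank}L\le r}\ \frac{\|D-L\|_0}{N_1N_2},\tag{1}$$

where $\|\cdot\|_0$ counts non-zero entries. This is the robust PCA objective before convex relaxation. It is also the normalized rigidity of $D$ [3].

One can distinguish $\Delta_r(D)=0$ from $\Delta_r(D)\ge\epsilon$ by reading $O(r^2/\epsilon)$ entries [6]. Such a test may reject as soon as it meets one corrupted entry, so it says little about data that is only close to low rank. For such data one needs a tolerant test, or equivalently an estimate of $\Delta_r(D)$ [4]. We ask how many entries this requires, and how many data points are needed to learn a nearly optimal subspace.

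**Data Model 1.** The field $\mathbb F$ and the target rank $r$ are known. The data is either an arbitrary matrix whose entries can be queried, or a sequence of independent points from an arbitrary distribution. Nothing is assumed about incoherence or about the positions and values of the corruptions.

### A. Notation and definitions

The restrictions of a vector $x$ and a subspace $V$ to coordinates $A$ are $x_A$ and $V_A$. For $V\subseteq\mathbb F^n$ and a distribution $\mu$ on $\mathbb F^n$, let

$$d(x,V)=\min_{v\in V}\|x-v\|_0,\qquad R_\mu(V)=\frac{\mathbb E_\mu\, d(x,V)}{n},\qquad \operatorname{opt}(\mu)=\inf_{\dim V\le r}R_\mu(V).$$

If $\mu$ is uniform on the columns of $D$, then $\operatorname{opt}(\mu)=\Delta_r(D)$. We write $q=|\mathbb F|\le\infty$ and, for $0<\epsilon\le1/2$,

$$\Lambda=\min\{\log q,\ r\log(2/\epsilon)\}.$$

From here on, $c$ and $C$ denote positive absolute constants whose values may change. The usual measurability conventions for empirical processes apply.

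**Definition 1.** An *$\epsilon$-estimator* is a randomized algorithm that reads entries of $D$, possibly adaptively. For every $D$, it returns a number within $\epsilon$ of $\Delta_r(D)$ with probability at least $2/3$.

**Definition 2.** An *$\epsilon$-learner* receives independent points from $\mu$. For every $\mu$, with probability at least $2/3$, it returns a subspace $V$ with $\dim V\le r$ and $R_\mu(V)\le\operatorname{opt}(\mu)+\epsilon$.

### B. Summary of contributions

1. We determine the exponent of $r$ in tolerant rank testing. Over the reals, tolerance squares the cost of the ordinary test. To our knowledge, no superquadratic lower bound was known over any field.
2. We determine the exponent of $r$ in the sample complexity of distribution-free robust PCA with the loss (1).
3. We show that both exponents depend on the field, whereas the ordinary test costs $O(r^2)$ over every field.

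**Table I.** Complexity for a fixed, sufficiently small $\epsilon$.

| Task | Real field | Fixed finite field |
|---|---|---|
| Ordinary testing (entries) [6] | $O(r^2)$ | $O(r^2)$ |
| Estimating $\Delta_r$ (entries) | $\Omega(r^4/\log^2r)$, $O(r^4)$ | $\Omega(r^3/\log r)$, $O(r^3)$ |
| Learning the subspace (points) | $\Omega(r^3/\log^2r)$, $O(r^3)$ | $\Omega(r^2/\log r)$, $O(r^2)$ |

## II. Related Work

### A. Robust PCA

Convex programs recover $L$ when it is incoherent and the corruptions are random or well spread [1], [2]. Under similar assumptions they can be run on sampled submatrices [8]. Without such assumptions, (1) is NP-hard [9]. Approximation algorithms were given in [10], [11], where the main concern is running time.

Generalization bounds for low rank models under random sampling of entries were obtained in [12] by counting sign patterns. We use that idea, with zero patterns, in the last stage of our sketch. By itself it gives a sample size that grows with $N_1+N_2$.

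### B. Randomized approaches for testing rank

Krauthgamer and Sasson [5] test rank from a random submatrix with $O(r^2/\epsilon^2)$ entries. Li, Wang and Woodruff [6] use $O(r^2/\epsilon)$ adaptive queries. Balcan, Li, Woodruff and Zhang [7] obtain $\tilde O(r^2/\epsilon)$ non-adaptively, with a nearly matching non-adaptive lower bound. These are the closest earlier results, and all of them concern the case in which the accepted matrices have no corruption. Testers for Boolean and binary rank appear in [13]–[15].

Our upper bound uses an auxiliary sample in the manner of the sampling theory for dense constraint satisfaction problems [16], [17]. Over $\mathbb F_2$, (1) is such a problem with alphabet size $2^r$. Results of this kind are sometimes quoted with a sample size linear in the logarithm of the alphabet size. Theorem 3 shows that this dependence cannot hold in general, and we prove the sampling statements we need directly.

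The lower bounds borrow three ideas: unique neighbors in expander codes [18], the pigeonhole construction of locally dense codes [19], [20], and the storage of many bits in one real parameter, as in lower bounds on VC dimension [21], [22].

## III. Proposed Approach

This section gives the algorithm, the main theorems and the ideas behind them. Sections IV and V contain the analysis, and the proofs are in the appendix.

### A. Algorithm 1: estimation from a sparsely observed sketch

> **Algorithm 1.** Estimation of $\Delta_r(D)$
>
> **Input:** Query access to $D$, and integers $N$ and $Q$.
>
> **1. Data sketching**
>
> 1.1 Draw $N$ column indices and $N$ row indices uniformly with replacement. They define a matrix $S\in\mathbb F^{N\times N}$, which is not read in full.
>
> 1.2 Read $Q$ independent uniformly random positions of $S$.
>
> **2. Fitting.** Among all $N\times N$ matrices of rank at most $r$, minimize the fraction of the $Q$ positions at which the matrix differs from $S$.
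>
> **Output:** The minimum.

*Insight:* The distance from a point to a fixed subspace can be estimated from $O(r/\epsilon^2)$ coordinates. For the purpose of sampling columns, the ambient dimension is therefore effectively $O(r/\epsilon^2)$. The same holds for rows by symmetry.

**Theorem 1 (Sufficient condition, any field).** Let $N=\lceil Cr^2\Lambda/\epsilon^4\rceil$ and $Q=\lceil CrN/\epsilon^2\rceil$. Algorithm 1 is a non-adaptive $\epsilon$-estimator that reads $O(r^3\Lambda/\epsilon^6)$ entries. Empirical risk minimization on $N$ points is an $\epsilon$-learner in every ambient dimension.

### B. Necessary conditions for all algorithms

There are absolute constants $r_0,\epsilon_0,c,C>0$ such that the next two theorems hold whenever

$$r\ge r_0,\qquad \epsilon\le\epsilon_0,\qquad N_1\ge Cr,\qquad N_2\ge Cr^3\epsilon^{-4}\log(2/\epsilon).\tag{2}$$

**Theorem 2 (Necessary condition, characteristic zero).** Let $\mathbb F$ be $\mathbb R$ or any other field of characteristic zero. Every $\epsilon$-estimator reads at least $cr^4/(\epsilon\log^2r)$ entries in the worst case. Every $\epsilon$-learner on $\mathbb F^{N_1}$ needs at least $cr^3/(\epsilon\log^2r)$ points.

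**Theorem 3 (Necessary condition, finite fields).** Let $\mathbb F$ be finite. Every $\epsilon$-estimator reads at least $cr^3/(\epsilon\log r)$ entries in the worst case. Every $\epsilon$-learner on $\mathbb F^{N_1}$ needs at least $cr^2/(\epsilon\log r)$ points.

*Insight:* We hide about $r/\log r$ linear forms, each in about $r$ variables, in one subspace. The corruption pattern of a column leaves exactly one form visible. Since independent vectors can be fitted with any values, a form cannot be checked until the columns that show it become linearly dependent. This takes about $r^2/\log r$ columns.

Over the reals, a column can be made to show the value of a form only modulo a small prime. There are about $r/\log r$ usable primes, and each needs its own dependent set. In both cases a column looks like noise until $\Omega(r)$ of its entries have been read.

**Remark 1.** The proofs show that it is hard to distinguish $\Delta_r\le a+\epsilon$ from $\Delta_r\ge a+7\epsilon$ for some $a=O(\epsilon)$. The bounds therefore apply to tolerant testing at arbitrarily low corruption levels.

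## IV. Analysis of Algorithm 1

All subspaces in this section have dimension at most $r$, and $\hat\mu$ is the empirical distribution of $N\ge3$ independent points from $\mu$.

### A. Sampling coordinates

**Lemma 1.** Fix $x\in\mathbb F^n$ and $V\subseteq\mathbb F^n$. If $T$ consists of $m$ independent uniform coordinates, then

$$\mathbb E\left|\frac{d(x_T,V_T)}m-\frac{d(x,V)}n\right|\le C\sqrt{r/m}.$$

### B. Sampling data points

**Lemma 2.** For every $\mu$ on $\mathbb F^m$ with $m\ge r$,

$$\mathbb E\sup_V|R_\mu(V)-R_{\hat\mu}(V)|\le C\sqrt{\frac{mr\,\min\{\log q,\ r\log(em/r)+\log N\}}N}.$$

Together, these two lemmas remove the ambient dimension.

**Lemma 3.** In every ambient dimension, if $N\ge Cr^2\Lambda/\epsilon^4$, then $\mathbb E\sup_V|R_\mu(V)-R_{\hat\mu}(V)|\le\epsilon$.

### C. Sampling entries

**Lemma 4.** Given $S$, the expected absolute difference between the output of Algorithm 1 and $\Delta_r(S)$ is at most $C\sqrt{rN/Q}$.

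## V. Analysis of the Lower Bounds

Let $r$ be large, and let $k$ be the least multiple of $100$ with $2^{k/2}\ge r$. Set

$$M=\lfloor r/(40k)\rfloor,\qquad K=kM,\qquad n=C_0K,\qquad \Gamma=n4^{n+1},$$

$$\delta=10^{-6},\qquad\gamma=\delta/20,\qquad\kappa=\gamma/5,\qquad\beta=\kappa/12.$$

Here $C_0$ is a sufficiently large absolute constant divisible by $6$. Thus $M=\Theta(r/\log r)$ and $r/80\le K\le r/40$, and $r/n$ is at most a constant that can be made as small as needed.

### A. From data points to entries

Call a finite set $\Omega\subseteq\mathbb F$ *admissible* if $\Omega=\mathbb F$ in the finite case, or if $\Omega\subset\mathbb Q$ and $|\Omega|\ge\Gamma$ in characteristic zero.

**Definition 3.** A *$(u,m)$-hard family* consists of:

- a matrix $G_0\in\mathbb F^{\ell\times K_0}$, with $\ell\le2n$, any $u$ rows of which are independent;
- finitely supported distributions $\tau_*$ and $\tau_s$ on $\mathbb F^\ell$, where $s$ ranges over a finite set.

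In characteristic zero, $G_0$ and the supports are rational. Let $\mu_*$ and $\mu_s$ be the laws of $t+G_0h$, where $t$ is drawn from $\tau_*$ or $\tau_s$, and $h$ is independently uniform on $\Omega^{K_0}$. For some $\alpha\in[0,1]$, an absolute constant $\epsilon_1>0$, and every admissible $\Omega$, we require:

**(a)** For every $s$, some subspace $V_s\supseteq\operatorname{Im}G_0$ of dimension at most $r$ has $R_{\mu_s}(V_s)\le\alpha$.

**(b)** $\operatorname{opt}(\mu_*)\ge\alpha+\epsilon_1$.

**(c)** The law of $m$ independent draws from $\tau_s$, with one uniformly random $s$, is within total variation distance $0.01$ of $\tau_*^{\otimes m}$.

The term $G_0h$ masks a column until more than $u$ of its entries are read.

**Lemma 5.** Fix such a matrix $G_0$, a number of columns $N_2$, and a finite set $\mathcal T\subset\mathbb F^\ell$, rational in characteristic zero. There is an admissible $\Omega$ with the following property. Suppose an algorithm makes at most $um'$ queries to a matrix with columns $t_i+G_0h_i$, where the $t_i$ are independent with an unknown common law $\tau$ on $\mathcal T$. Then its transcript can be simulated, within total variation distance $0.01$, from $m'$ draws from $\tau$.

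**Lemma 6.** Assume (2). If a $(u,m)$-hard family exists and $m$ exceeds a sufficiently large constant, then every $\epsilon$-estimator reads $\Omega(um/\epsilon)$ entries and every $\epsilon$-learner needs $\Omega(m/\epsilon)$ points.

### B. Sparse parity checks

**Lemma 7.** For every positive multiple $j$ of $100$, there are a $0/1$ matrix $H$ with $j$ columns and a set $\mathcal X\subseteq\{0,1\}^j$ with the following properties.

1. $|\mathcal X|\ge2^{j/2}$, and $Hx$ is the same integer vector for all $x\in\mathcal X$.
2. Over any field, a non-zero vector in $\ker H$ has more than $\delta j$ non-zero entries.
3. In characteristic zero, a vector in $\ker H$ with at most $\delta j$ non-integer entries is an integer vector.
4. There is a linear form $\varphi$ with integer coefficients such that every integer in $[0,2^{j/10})$ equals $\varphi(x)$ for some $x\in\{-1,0,1\}^j$ with $Hx=0$ over $\mathbb Z$.

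### C. Showing one linear form at a time

The next lemma is the main construction. On each of $M$ sets of coordinates, all but one of $M$ directions are absorbed by a common subspace. The remaining direction stays at a constant relative distance from it.

**Lemma 8.** There are a subspace $W\subseteq\mathbb F^n$ with $\dim W\le5K$, vectors $g_1,\dots,g_M\in\mathbb F^n$, and sets $S_1,\dots,S_M\subset[n]$ of size $n/2$ such that, with $g=\sum_bg_b$, the following hold for every $b$.

1. $(g_{b'})_{S_b}\in W_{S_b}$ for all $b'\ne b$.
2. If $(w,y)\in W\times\mathbb F$ is non-zero, then $w+yg$ has at least $\gamma n$ non-zero entries in $S_b$.

In characteristic zero, the $g_b$ are rational and $W$ has a rational basis.

By the first property, for any scalars $c_1,\dots,c_M$ and any $b$, there is $w\in W$ such that

$$w+\sum_{b'}c_{b'}g_{b'}=c_b\,g\quad\text{on }S_b.\tag{3}$$

The following lemma will give property (c).

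**Lemma 9.** Suppose each of $B$ labels has an independent secret, uniform in $\mathbb K^K$ for a finite field $\mathbb K$ that may depend on the label. An observation consists of a uniform label, a vector $\xi$ uniform in $\mathbb K^K$ or in $\{0,1\}^K$, and a value $y\in\mathbb K$. In one experiment, $y$ is the inner product of $\xi$ with the label's secret. In the other, $y$ is independently uniform. For at most $KB/20$ observations, the two experiments are within total variation distance $2B\,2^{-K/2}$.

### D. The construction over a finite field

Let $\ell=n$ and $K_0=r-K-\dim W$. Choose $G_0\in\mathbb F^{n\times K_0}$ and $G_1\in\mathbb F^{n\times K}$ so that any $u=\lfloor cr\rfloor$ rows of $G_0$ are independent, and so that for every $b$,

$$\|(G_0h+G_1\xi+w+yg)_{S_b}\|_0\ge\gamma n\quad\text{whenever }(h,\xi,w,y)\ne0,\ w\in W.\tag{4}$$

The secret is $s=(s_1,\dots,s_M)$ with $s_b\in\mathbb F^K$.

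To generate $t$, draw $b\in[M]$, $\xi\in\mathbb F^K$ and $w\in W$ uniformly. Put $t=G_1\xi+w+yg$ on $S_b$, and fill the other coordinates independently and uniformly. Under $\tau_s$, take $y=\langle s_b,\xi\rangle$. Under $\tau_*$, take $y$ uniform.

**Lemma 10.** Such $G_0$ and $G_1$ exist, and this family is $(u,m)$-hard with $u=\Omega(r)$ and $m=\Omega(r^2/\log r)$.

### E. The construction in characteristic zero

Let $\ell=2n$, and write vectors as two blocks of length $n$. Take $H$ and $\varphi$ from Lemma 7 with $j=K$, and put $\mathcal K=\ker H$.

Label the coordinates of the first block by pairs $(i,\sigma)\in[K]\times\{-1,0,1\}$, using each pair equally often. For $x\in\mathbb F^K$, let $\bar x\in\mathbb F^n$ have entry $x_i$ at label $(i,\sigma)$. Let $\bar\sigma\in\mathbb F^n$ have entry $\sigma$ there. If $p\ne0$ and a fraction $f$ of the entries of $x$ lie outside $\{-p,0,p\}$, then

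$$\|\bar x-p\bar\sigma\|_0=(2/3+f/3)\,n.\tag{5}$$

Let $K_0=r-K-\dim\mathcal K-\dim W\ge r/2$. Choose integer matrices $G_0$ and $G_1$, of sizes $2n\times K_0$ and $2n\times K$, such that any $K_0$ rows of $G_0$ are independent and

$$\text{the first block of }G_0h+G_1\xi+(\bar x-p\bar\sigma,\,0)\text{ has at most }2r\text{ zeros}\tag{6}$$

for all $(h,\xi)\ne0$, $x\in\mathbb F^K$ and $p\in\mathbb F$.

Let $\mathcal P$ be the set of primes up to $K/40$, and let $P$ be their product. The secret is $s=(s_1,\dots,s_M)$ with $s_b\in\{0,\dots,P-1\}^K$. Let $V_s$ be the image of

$$\Phi_s(h,\xi,x,w)=G_0h+G_1\xi+\Big(\bar x,\ \ w-\varphi(x)g+\sum_b\langle s_b,\xi\rangle g_b\Big)$$

on the $r$-dimensional space $\mathbb F^{K_0}\times\mathbb F^K\times\mathcal K\times W$. We write $\Phi_0$ for this map with $s=0$.

Call a random element of a space *generic* if its coordinates in a fixed rational basis are independent and uniform on $\{1,\dots,\Gamma\}$. The vector $t$ has one of three types.

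- **Type 1**, with probability $(1-\beta)/2$. Here $t=\Phi_0(0,0,x,w)$ for generic $x$ and $w$.
- **Type 2**, with probability $(1-\beta)/2$. The first block is that of $\Phi_0(0,\xi,x,0)$ for generic $\xi$ and $x$. The entries of the second block are independently generic.
- **Type 3**, with probability $\beta$. Draw $b\in[M]$, $p\in\mathcal P$ and $\xi\in\{0,1\}^K$ uniformly. Form $G_1\xi+(p\bar\sigma,\,yg)$, and replace the second-block entries outside $S_b$ by independent generic values.

Under $\tau_s$, the value $y\in\{0,\dots,p-1\}$ is $\langle s_b,\xi\rangle\bmod p$. Under $\tau_*$, it is uniform on that set.

The first two types do not depend on $s$. They force any good subspace to have essentially the form of $V_s$. The third type tests one residue.

**Lemma 11.** Such $G_0$ and $G_1$ exist, and this family is $(u,m)$-hard with $u\ge r/2$ and $m=\Omega(r^3/\log^2r)$.

## VI. Real versus Finite Fields and Complexity

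An $r$-dimensional subspace in dimension $O(r)$ has $O(r^2)$ parameters. Over a fixed finite field, each parameter holds $O(1)$ bits. Over the reals, the choice of corrupted positions extracts nearly $r$ bits from each. This accounts for the extra factor of $r$ in Table I.

The sparse sampling in Step 1.2 is essential. The proof of Lemma 6 also rules out algorithms that touch $o(m/\epsilon)$ columns, and the same holds for rows by transposition. On large real matrices, a submatrix of fixed shape that is read in full must therefore have $\Omega(r^6/\log^4r)$ entries.

The results settle the dependence on $r$ up to logarithmic factors, but not the exponent of $1/\epsilon$ or the dependence on $q$ when $q$ grows with $r$. The lower bounds concern the exact target rank, and do not cover algorithms that may use a larger rank. We count observations only, and make no claim that Step 2 runs in polynomial time.

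## VII. Appendix

We use the following published facts.

**(F1)** [23] For a class of sets of VC dimension at most $v$, where $v\ge1$, the expected uniform deviation of empirical frequencies on $N$ samples is at most $C\sqrt{v/N}$. If a $[0,1]$-valued class gives at most $J$ value vectors on any $N$ points, the corresponding bound is $C\sqrt{\log(2J)/N}$.

**(F2)** [24] Over any field, $a$ polynomials of degree at most $d$ in $v$ variables have at most $\binom{ad+v}{v}$ zero patterns.

**(F3)** [25] An affine subspace of dimension $i$ contains at most $2^i$ vectors with $0/1$ entries. This holds over any field, since some $i$ coordinates determine its elements.

**(F4)** [26] A subset of $\{0,1\}^j$ with more than $\sum_{i<v}\binom ji$ elements shatters some $v$ coordinates.

We also use $\sum_{i\le j/10}\binom ji\le2^{0.47j}$, and Chebyshev's bounds: the primes up to $x$ number $\Omega(x/\log x)$ and have product at most $4^x$.

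**Proof of Lemma 1.** Consider the sets $\{i:v_i=x_i\}$ for $v\in V$. Any $r+1$ coordinates satisfy a non-trivial relation $\sum_ic_iv_i=0$ on $V$. If some $v$ agrees with $x$ on all of them, then $\sum_ic_ix_i=0$. In that case no element of $V$ disagrees with $x$ only at a chosen one of these coordinates with $c_i\neq0$. The VC dimension is thus at most $r$. Apply (F1) and minimize over $v$. ∎

**Proof of Lemma 2.** A finite field gives at most $q^{mr}$ subspaces.

Over any field, write $V$ as the column space of $U\in\mathbb F^{m\times r}$. Then $x_A\in V_A$ exactly when $U_A$ and $[U\ x]_A$ have equal rank. Hence $d(x,V)$ is determined by which minors of $[U\ x]$ vanish. There are at most $J=\binom{m+r+1}{r+1}$ minors, each of degree at most $r$ in $U$, and $\log J=O(r\log(em/r))$.

By (F2), the losses on $N$ points form at most $(e(NJ+1))^{mr}$ different vectors. Now apply (F1). ∎

**Proof of Lemma 3.** Draw $m\ge r$ coordinates $T$ independently of the data. Let $\mu_T$ and $\hat\mu_T$ be the restricted distributions. Averaging Lemma 1 over $\mu$ and over $\hat\mu$ gives, for every $V$,

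$$|R_\mu(V)-R_{\hat\mu}(V)|\le2C\sqrt{r/m}+\mathbb E_T\sup_{V'\subseteq\mathbb F^m}|R_{\mu_T}(V')-R_{\hat\mu_T}(V')|.$$

The right side does not depend on $V$. Choose $m=\Theta(r/\epsilon^2)$ so that the first term is at most $\epsilon/2$, take expectations, and apply Lemma 2 for each $T$.

The resulting bound decreases in $N$. At $N=C'r^2\Lambda/\epsilon^4$, the minimum in Lemma 2 is $O(\Lambda+\log C')$. The second term is therefore at most $\epsilon/2$ for a large constant $C'$. ∎

**Proof of Lemma 4.** A matrix of rank at most $r$ has entries $\langle a_i,b_j\rangle$, which are quadratic in $v=2Nr$ variables. By (F2), it has at most $(13e)^v<2^{6v}$ patterns of agreement with $S$ on any $6v$ positions. The agreement sets therefore have VC dimension less than $12Nr$, and (F1) applies. ∎

**Proof of Lemma 5.** Fix the algorithm's coins, and assume that it never repeats a query. For each set $A$ of at most $u$ coordinates, fix a right inverse $Y_A$ of the rows $A$ of $G_0$, rational in characteristic zero.

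Define an ideal oracle that answers the first $u$ queries to column $i$ from $G_0h_i$. Let $A_i$ be the set of these coordinates, which is smaller if fewer queries are made. Later queries are answered from $t_i+G_0h_i'$, where

$$h_i'=h_i-Y_{A_i}(t_i)_{A_i}.$$

This column agrees with the earlier answers. The oracle looks at $t_i$ only on the $(u+1)$-st query to column $i$, at which time $t_i$ is a fresh draw from $\tau$. It therefore needs at most $m'$ draws.

Now fix all the $t_i$. The real run with masks $(h_i')$ has the same transcript as the ideal run with masks $(h_i)$. Since the transcript determines the sets $A_i$, the map $(h_i)\mapsto(h_i')$ is injective. The masks are uniform, so the two transcript laws differ in total variation by at most the probability that some $h_i'$ leaves $\Omega^{K_0}$.

Over a finite field this probability is zero. In characteristic zero there are finitely many possible shifts $Y_At_A$, all rational. Let $z$ be a common denominator, and take $\Omega=\{1/z,\dots,J/z\}$. The probability tends to zero as $J\to\infty$, uniformly over algorithms and over $\tau$. ∎

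**Proof of Lemma 6.** Let $\epsilon_0\le\epsilon_1/16$ and $\theta=16\epsilon/\epsilon_1$. Modify the family in two ways.

First, replace $t$ by $0$ with probability $1-\theta$. Since $\operatorname{Im}G_0\subseteq V_s$, the bounds in (a) and (b) become $\theta\alpha$ and $\theta(\alpha+\epsilon_1)$. Put $m'=\lfloor m/(100\theta)\rfloor$. By Markov's inequality, more than $m$ of $m'$ draws escape replacement with probability at most $0.01$. By (c), the two cases are then within total variation distance $0.02$ on $m'$ draws.

Second, repeat every coordinate $\lfloor N_1/\ell\rfloor$ times and pad with zeros to length $N_1$. This multiplies the optimal risk by exactly $\rho=\ell\lfloor N_1/\ell\rfloor/N_1\ge1/2$. Indeed, a subspace can be repeated along with the data, and the restriction of any subspace to one copy has dimension at most $r$.

With $a=\rho\theta\alpha=O(\epsilon)$, the optimal risk is now at most $a$ in the first case and at least $a+8\epsilon$ in the second.

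*Estimators.* Choose $\Omega$ by Lemma 5 and draw $N_2$ independent columns. By (2), Lemma 3 at accuracy $\epsilon/100$ and Markov's inequality, $\Delta_r(D)$ is within $\epsilon$ of the optimal risk with probability at least $0.99$. Comparing the estimate with $a+4\epsilon$ thus distinguishes the cases with advantage at least $1/3-0.02$.

A query to $D$ needs at most one query to the matrix before repetition. By Lemma 5, an algorithm with at most $um'$ queries has advantage at most $0.04$. More than $um'$ queries are therefore necessary.

*Learners.* The returned subspace has risk at most $a+\epsilon$ with probability at least $2/3$ in the first case. Every subspace of dimension at most $r$ has risk at least $a+8\epsilon$ in the second. The normalized loss has variance at most its mean, and $a=O(\epsilon)$. By Chebyshev's inequality, $O(1/\epsilon)$ fresh points separate these risks with probability $0.99$. The learner thus needs at least $m'-O(1/\epsilon)=\Omega(m/\epsilon)$ points. ∎

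**Proof of Lemma 7.** Hash $[j]$ into $j/100$ buckets four times, independently and uniformly. Let the rows of $H$ be the indicators of all the buckets.

If a set of $i\le\delta j$ columns has no singleton bucket under one hash, it occupies at most $i/2$ buckets. This has probability at most

$$\binom{j/100}{\lfloor i/2\rfloor}\Big(\frac{50i}{j}\Big)^i\le\Big(\frac{50ei}{j}\Big)^{i/2}.$$

The probability that some non-empty such set has no singleton under any of the four hashes is at most

$$\sum_{1\le i\le\delta j}\Big(\frac{ej}{i}\Big)^i\Big(\frac{50ei}{j}\Big)^{2i}\le\sum_{i\ge1}(2500e^3\delta)^i<1.$$

Fix $H$ so that every non-empty set of at most $\delta j$ columns has a row with exactly one $1$ in it. Applying this to the support of $x\in\ker H$ proves property 2. Applying it to the set of non-integer entries proves property 3.

On $\{0,1\}^j$, the vector $Hx$ takes at most $\binom{j+j/100}{j/100}^4\le(101e)^{j/25}\le2^{j/2}$ values. A largest fiber $\mathcal X$ gives property 1.

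By (F4), $\mathcal X$ shatters $j/10$ coordinates. Subtract from all members of $\mathcal X$ one member that vanishes on those coordinates. The differences lie in $\ker H\cap\{-1,0,1\}^j$ and show every binary pattern there. Let $\varphi$ read that pattern as an integer in base two. ∎

**Proof of Lemma 8.** *Outer code.* Apply Lemma 7 with $j=k$, and choose distinct $x^1,\dots,x^{4M}\in\mathcal X$. Put $z^b=(x^b,\mathbf 1-x^b)\in\mathbb F^{2k}$. Let $A_b$ be its support, which has size $k$, and let $U$ be the span of the $z^b$.

An element of $U$ has the form $(x,a\mathbf 1-x)$, with $x-ax^b\in\ker H$ for every $b$. In particular, $\dim U\le k+1$. Its $k$ entries outside $A_b$ are, up to sign, those of $x-ax^b$. It is therefore either a multiple of $z^b$, or has more than $\delta k$ non-zero entries outside $A_b$.

*Inner code.* Let $E=4M-1$ and $n_1=n/(2k)\ge3E$. Take a random $n_1\times E$ matrix with $0/1$ entries. By (F3), after deleting a given set of at most $n_1/10$ rows, its columns are dependent with probability at most $2^{E-0.9n_1}$. There are at most $2^{0.47n_1}$ such sets. Hence some linear map $\operatorname{Enc}:\mathbb F^E\to\mathbb F^{n_1}$ sends every non-zero vector to one with more than $n_1/10$ non-zero entries.

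Encode $(v^1,\dots,v^E)\in U^E$ by $2k$ blocks, the $i$-th being $\operatorname{Enc}(v^1_i,\dots,v^E_i)$. This identifies $U^E$ with a subspace $X\subseteq\mathbb F^n$ of dimension at most $(k+1)E\le5K$.

Let $S_b$ be the union of the blocks $i\notin A_b$, and put

$$Z_b=\{(c_1z^b,\dots,c_Ez^b):(c_1,\dots,c_E)\in\mathbb F^E\}.$$

Elements of $Z_b$ vanish on $S_b$. Every element of $X\setminus Z_b$ has at least $\delta k\cdot n_1/10=\gamma n$ non-zero entries in $S_b$.

*The subspace $W$.* Draw independent uniform vectors $a_{b,i}\in\{0,1\}^E$, and define $\pi:X\to\mathbb F^{4M}$ by

$$\pi_b(v^1,\dots,v^E)=\sum_{i\notin A_b}\big\langle a_{b,i},(v_i^1,\dots,v_i^E)\big\rangle.$$

On $Z_b$, the form $\pi_b$ vanishes. For $b'\ne b$, the form $\pi_{b'}$ has coefficient vector $\sum_{i\in A_b\setminus A_{b'}}a_{b',i}$ on $Z_b$, and this sum is non-empty.

These $E$ random vectors are stochastically independent. By (F3), each lies in a given subspace of dimension $d$ with probability at most $2^{d-E}$. They form a basis with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$.

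Consequently, for some choice of $\pi$, at least $M$ indices $b$ have the property that $\pi$ maps $Z_b$ bijectively onto $\{y:y_b=0\}$. Renumber $M$ of them as $1,\dots,M$. The image of $\pi$ contains two different hyperplanes, so $\pi$ is onto. Put $W=\ker\pi$, and choose $g_b$ so that $\pi(g_b)$ is the $b$-th standard basis vector. In characteristic zero, these choices can be made over $\mathbb Q$.

For $b'\ne b$, choose $z\in Z_b$ with $\pi(z)=\pi(g_{b'})$. Then $g_{b'}-z\in W$ agrees with $g_{b'}$ on $S_b$, which proves property 1. If $w+yg\in Z_b$, then $y=\pi_b(w+yg)=0$, and so $w\in Z_b\cap\ker\pi=\{0\}$. This proves property 2. ∎

**Proof of Lemma 9.** A given label occurs at least $K/2$ times with probability at most $(e/10)^{K/2}\le2^{-K/2}$. If it occurs fewer times, its vectors $\xi$ are dependent with probability at most $\sum_{i<K/2}2^{i-K}\le2^{-K/2}$, by (F3) or by counting.

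Condition on labels and vectors for which neither event occurs at any label. The inner products with the secrets are then independent and uniform, as in the second experiment. ∎

**Proof of Lemma 10.** *Existence.* Choose $G_0$ and $G_1$ uniformly. Since $K_0\ge r/2$, some $u$ rows of $G_0$ are dependent with probability at most $\binom nu2^{u-r/2}$. This tends to zero if $c$ is small enough in terms of $C_0$.

Delete at most $n/20$ coordinates from $S_b$. On the remaining coordinates, the columns of $[G_0\ G_1]$ are dependent modulo the restriction of $W+\mathbb Fg$ with probability at most $2^{r+1-0.45n}$. There are at most $M2^{0.235n}$ choices of $b$ and the deleted set. A union bound gives (4) for $(h,\xi)\ne0$, and Lemma 8 gives the other case.

*(a).* Let $V_s$ consist of all vectors $G_0h+G_1\xi+w+\sum_b\langle s_b,\xi\rangle g_b$. By (3), a point from $\mu_s$ agrees on $S_b$ with an element of $V_s$. Its other entries are uniform and independent of that element. Thus (a) holds with $\alpha=(1-1/q)/2$.

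*(b).* Fix $V$ with $\dim V\le r$, and condition on $b$. We bound the distances on $S_b$ and on its complement $J$ separately.

By (4), the restriction to $S_b$ of a point from $\mu_*$ is uniform on $q^{r+1}$ vectors at mutual distance at least $\gamma n$. Each of the at most $q^r$ elements of $V_{S_b}$ is at distance less than $\gamma n/2$ from at most one of them. The expected distance on $S_b$ is therefore at least $\gamma n/4$.

On $J$ the point is uniform. For each $A\subseteq J$ with $|A|\le r$, consider the coordinates in $J\setminus A$ that are linear functions, on $V$, of those in $A$. Fix one such function for each. Let $Y_A$ count the coordinates at which the point equals the value predicted from its entries in $A$. This variable is binomial, with at most $n/2$ trials and success probability $1/q$.

Any set of coordinates contains at most $r$ that determine the rest of that set on $V$. Hence no element of $V$ agrees with the point in more than $r+\max_AY_A$ coordinates of $J$. There are at most $(en/r)^r$ sets $A$, so Hoeffding's maximal inequality gives

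$$r+\mathbb E\max_AY_A\le\frac n{2q}+r+\frac12\sqrt{nr\log(en/r)}\le\frac n{2q}+\frac{\gamma n}8$$

for large $C_0$. Adding the two distances yields $R_{\mu_*}(V)\ge\alpha+\gamma/8$.

*(c).* Apply Lemma 9 with $B=M$ and $m=\lfloor KM/20\rfloor$. ∎

**Proof of Lemma 11.** *Existence.* The vectors $\bar x-p\bar\sigma$ form a rational subspace of dimension $K+1$. Condition (6) holds if, on every $2r+1$ first-block coordinates, the at most $r$ columns of $[G_0\ G_1]$ are independent modulo its restriction. This requirement and the independence of the rows of $G_0$ follow from the non-vanishing of finitely many non-zero rational polynomials. Some integer choice meets all of them.

*(a).* A point of type 1 lies in $V_s$. A point of type 2 agrees with an element of $V_s$ on the first block.

For type 3, the integer $(\langle s_b,\xi\rangle-y)/p$ is non-negative and at most $KP\le K2^{K/20}<2^{K/10}$. By Lemma 7, it equals $\varphi(x)$ for some $x\in\mathcal K\cap\{-1,0,1\}^K$. By (5), the point differs from $\Phi_s(h,\xi,px,w)$ in exactly $2n/3$ first-block entries. By (3), we can choose $w$ so that they agree on $S_b$ in the second block.

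The expected distance to $V_s$ is thus at most

$$d_0=\frac{1-\beta}2\,n+\frac{7\beta}6\,n,$$

and we set $\alpha=d_0/(2n)$.

*(b).* Fix any $V\subseteq\mathbb F^{2n}$ with $\dim V\le r$.

**Step 1: the first two types.** Let $T_1$ be a smallest set of coordinates such that, after deleting $T_1$, the space $V$ contains all vectors $\Phi_0(h,0,x,w)$. Let $T_2$ be a smallest subset of the first block such that, on the rest of that block, $V$ contains all vectors $\Phi_0(h,\xi,x,0)$.

A vector with independent coordinates, each uniform on at least $\Gamma$ values, lies in a given proper affine subspace with probability at most $1/\Gamma$. For every set smaller than $T_1$, the parameters of the type 1 points that lie in $V$ after deleting that set form a proper subspace. The same holds for $T_2$ and the first block of type 2 points. Also, $V$ restricts to a proper subspace on any $r+1$ coordinates.

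A union bound over sets of coordinates shows that the following hold, except with probability $2\cdot4^n/\Gamma$:

- a type 1 point is at distance at least $|T_1|$ from $V$;
- a type 2 point is at distance at least $|T_2|+n-r$ from $V$;
- a type 3 point is at distance at least $n/2-r$ from $V$ on the replaced coordinates.

The exceptional event lowers our bound on the expected distance by at most $2n\cdot2\cdot4^n/\Gamma=1$.

Put $T=T_1\cup T_2$. If $|T|>\kappa n/2$, the expected distance is at least

$$\frac{1-\beta}2\Big(n+\frac{\kappa n}2\Big)-r-1\ge d_0+\beta n-r-1.\tag{7}$$

In Steps 2 and 3 we assume that $|T|\le\kappa n/2$.

**Step 2: the form of $V$.** Delete the coordinates $T$, and project $V$ onto the remaining first-block coordinates.

The image contains the restrictions of all $\Phi_0(h,\xi,x,0)$. These depend injectively on $(h,\xi,x)$, by (6) when $(h,\xi)\ne0$ and by Lemma 7 otherwise. They form a space of dimension $r-\dim W$.

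The kernel contains the restrictions of all $(0,w)$ with $w\in W$. By Lemma 8, these form a space of dimension $\dim W$. Since $\dim V\le r$, both containments are equalities.

Each $v\in V$ therefore has unique parameters $(h,\xi,x)$ that describe its first block outside $T$. If $v$ and $v'$ have parameters $(h,\xi,x)$ and $(h,\xi,x')$, then for some $w\in W$,

$$v-v'=\Phi_0(0,0,x-x',w)\quad\text{outside }T.\tag{8}$$

Indeed, after deleting $T$, the vector $\Phi_0(0,0,x-x',0)$ lies in $V$, and subtracting it from $v-v'$ leaves an element of the kernel.

**Step 3: at most one residue fits.** Fix $h,\xi,b,p$ for a point of type 3. Call $y$ *cheap* if some $v\in V$ differs from the corresponding point in at most $(2/3+\kappa)n$ entries, counted over the first block together with $S_b$.

If $v$ has parameters $(\tilde h,\tilde\xi,x)$ with $(\tilde h,\tilde\xi)\ne(h,\xi)$, then (6) gives at least $n-2r-\kappa n/2>(2/3+\kappa)n$ first-block differences. Otherwise (5) gives at least $(2/3+f/3-\kappa/2)n$. In particular, every $v$ has at least $(2/3-\kappa/2)n$ first-block differences.

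Suppose $v$ shows that $y$ is cheap. Then its parameters are $(h,\xi,x)$ with $f\le4.5\kappa\le\delta$. Lemma 7, applied to $x/p$, gives $x\in p\mathbb Z^K$. Moreover, $v$ differs from the point in at most $1.5\kappa n$ entries of $S_b$.

Now let $y$ and $y'$ both be cheap, with witnesses $v$ and $v'$. By (8), the vector

$$w-\big(\varphi(x-x')+y-y'\big)g$$

has at most $3\kappa n+|T|\le3.5\kappa n<\gamma n$ non-zero entries in $S_b$. Lemma 8 forces $y-y'=-\varphi(x-x')\in p\mathbb Z$. Hence $y=y'$.

Under $\mu_*$, the value $y$ is therefore cheap with probability at most $1/p\le1/2$. The expected distance on the first block and $S_b$ is at least $(2/3+\kappa/4)n$. With Step 1, the total expected distance is at least

$$d_0+\beta\kappa n/4-r-1.\tag{9}$$

For large $C_0$, both (7) and (9) are at least $d_0+\beta\kappa n/8$. This proves (b) with $\epsilon_1=\beta\kappa/16$.

*(c).* By the Chinese remainder theorem, the vectors $s_b\bmod p$ are independent and uniform over all pairs $(b,p)$. Only type 3 points depend on $s$, and only through $y$. Apply Lemma 9 with $B=M|\mathcal P|$ and

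$$m=\lfloor KM|\mathcal P|/20\rfloor=\Omega(r^3/\log^2r).\qquad∎$$

**Proof of Theorem 1.** Apply Lemma 3 at accuracy $\epsilon/9$ to the uniform distribution on the columns of $D$. Column sampling then changes $\Delta_r$ by at most $\epsilon/9$ in expected absolute value. Since $\Delta_r$ is invariant under transposition, the same holds for the subsequent row sampling. By Lemma 4, entry sampling adds at most $\epsilon/9$. The expected absolute error is at most $\epsilon/3$, and Markov's inequality gives the first claim.

An empirical minimizer exists because the empirical risk takes finitely many values. Its excess risk is at most $2\sup_V|R_\mu(V)-R_{\hat\mu}(V)|$. Lemma 3 and Markov's inequality give the second claim. ∎

**Proof of Theorem 2.** Apply Lemma 6 to the family of Lemma 11. ∎

**Proof of Theorem 3.** Apply Lemma 6 to the family of Lemma 10. ∎
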